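\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb, mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Monotonicity and Approximate Linearity of Diversity Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks why the diversity indices in common use are linear in the entropic basis. An index $\sum_k f(p_k)$ is called monotone if it ranks two populations as their species accumulation curves do whenever these curves do not cross. First, the monotone indices are characterized, and it is shown that $f$ must have $k$ locally bounded weak derivatives on $(0,1/k)$. Second, every monotone index is shown to differ from a linear diversity index by $\mathcal O(e^{-2/p})$ for each species of abundance $p$. Both the number of derivatives and the constant $2$ are best possible. In particular, a monotone index need not be linear.\\

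\noindent\textbf{keywords:} diversity indices; entropic basis; species accumulation curve; diversity ordering; interpolation.
\end{abstract}

\section{Introduction.}

Deciding which of two populations is the more diverse is a basic task in ecology, genetics, and linguistics. One approach is to compute a diversity index. Another, used by Hurlbert (1971), is to plot the expected number of species in a sample against the sample size. When one such species accumulation curve lies above the other, the verdict does not depend on the sampling effort. See T\'othm\'er\'esz (1995) for a review of diversity orderings, and Lande, DeVries, and Walla (2000) for curves that cross. The two approaches are linked by the entropic basis of Zhang and Grabchak (2016), whose elements are the increments of the curve; see also Chao, Wang, and Jost (2013). Zhang and Grabchak observed that the popular indices are all, up to an increasing transformation, linear combinations of this basis. They also remarked that there is no fundamental reason to consider only such indices.

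This paper asks whether agreement with the accumulation curves is such a reason. If an index $\sum_kf(p_k)$ never contradicts two curves that do not cross, must it be linear? The answer is no, but the failure is exponentially small. We show that there is always a linear diversity index $\sum_k\ell(p_k)$, with nonincreasing weights, such that
$$
|f(p)-\ell(p)|\le Ce^{-2/p},\qquad 0<p\le1,
$$
and that the constant $2$ cannot be increased. We also determine exactly which $f$ occur and how smooth they must be.

We know of no earlier treatment of this question, but several results are related. For stochastic orders defined by integrals, the monotone integrands form the closed cone spanned by the defining functions and the constants, see M\"uller (1997). This would suggest exact linearity. It does not apply here, because each species is counted exactly once and the abundances must sum to one. For majorization, which Patil and Taillie (1982) use to order diversity, the monotone functions are described by the Schur-Ostrowski criterion, see Marshall, Olkin, and Arnold (2011). Brady (2011) generalizes that criterion in the direction of higher order convexity, and our characterization is a counterpart for accumulation curves. Finally, Loewner (1934) and Horn (1969) showed that preserving the order, or the positivity, of matrices of a fixed size forces finitely many derivatives. In our setting the part of the size is played by $1/p$, which changes from point to point.

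The next section fixes notation. In Section \ref{sec: char} we characterize the monotone indices and establish their smoothness. In Section \ref{sec: approx} we approximate them by linear diversity indices. In Section \ref{sec: sharp} we construct monotone indices that are not linear and that show these results to be sharp.

\section{Preliminaries}

Let $\mathbf p=\{p_k;k\ge1\}$ be a probability distribution, let $K=K(\mathbf p)$ be the number of its positive entries, and let $p_\vee=\max_kp_k$. Except in Remark \ref{rem: countable}, $K$ is finite but arbitrary. The entropic basis consists of the indices $\zeta_{1,v}=\sum_kp_k(1-p_k)^v$, $v\ge0$. The expected number of species in a sample of size $n$ is
$$
S_n(\mathbf p)=\sum_{v=0}^{n-1}\zeta_{1,v}=\sum_{k\ge1}\phi_n(p_k),\qquad\mbox{where }\phi_n(x)=1-(1-x)^n.
$$

\begin{definition}
We write $\mathbf p\succeq\mathbf q$ if $S_n(\mathbf p)\ge S_n(\mathbf q)$ for every $n\ge1$. A diversity index $\theta$ is monotone if $\mathbf p\succeq\mathbf q$ implies $\theta(\mathbf p)\ge\theta(\mathbf q)$.
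\end{definition}

We study indices of the form
$$
\theta_f(\mathbf p)=\sum_{k:\,p_k>0}f(p_k),
$$
where the {\it generator} $f$ is a continuous real function on $(0,1]$. The linear diversity index $\sum_vw_v\zeta_{1,v}$ has generator $\ell(x)=x\sum_{v\ge0}w_v(1-x)^v$. Let $\mathscr L$ be the class of these generators for which
$$
w_1\ge w_2\ge\cdots\ge0.
$$
The weight $w_0$ only adds a constant to the index and is unrestricted. This class covers
\begin{enumerate}
\item the Gini-Simpson index, where $w_1=1$ and the other weights vanish,
\item Shannon's entropy $H$, where $w_v=1/v$,
\item Tsallis' entropy of order $r\in(0,2]$, where $w_v=\prod_{i=2}^v(1-r/i)$,
\item Emlen's index, where $w_v=e^{-1}/v!$, and
\item the richness index $K$, where $w_v=1$.
\end{enumerate}
For $\ell\in\mathscr L$ and $w_\infty=\lim_vw_v$, summation by parts gives
\begin{equation}\label{eq: parts}
\ell=w_\infty+\sum_{n\ge1}(w_{n-1}-w_n)\phi_n.
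\end{equation}
Since $S_1=1$ and $K=\lim_nS_n$, the index $\theta_\ell$ is monotone.

It is convenient to work with derivatives. Let $\mathbb D=\{z\in\mathbb C:|1-z|<1\}$, and let $\mathscr F$ be the cone of series
$$
F(z)=\sum_{j\ge0}c_j(1-z)^j,\qquad c_0\in\mathbb R,\quad c_j\ge0\mbox{ for }j\ge1,
$$
that converge on $\mathbb D$. By \eqref{eq: parts}, $\mathscr L$ consists exactly of the functions $b+\int_0^xF$, where $b\ge0$ and $F\in\mathscr F$ is integrable on $(0,1)$. For a finite set $E\subset(0,1)$ we write $\sigma(E)$ for the sum of its elements. We need two elementary facts about $\mathscr F$.

\begin{lemma}\label{lemma: compact}
If $F\in\mathscr F$, $0<x_0<x_1\le1$, and $|1-z|\le1-x_0$, then
\begin{equation}\label{eq: two point}
|F(z)|\le|F(x_0)|+2\,\frac{F(x_0)-F(x_1)}{x_1-x_0}.
\end{equation}
If a sequence in $\mathscr F$ is bounded at each point of a subset of $(0,1)$ that accumulates at $0$, then a subsequence converges locally uniformly on $\mathbb D$ to a member of $\mathscr F$.
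\end{lemma}

\begin{proof}
Let $T=\sum_{j\ge1}c_j(1-x_0)^j$ and $r=(1-x_1)/(1-x_0)$. Then $F(x_0)-F(x_1)\ge(1-r)T\ge(x_1-x_0)T$, while $|F(z)|\le|c_0|+T\le|F(x_0)|+2T$. The second statement follows by Montel's theorem.
\end{proof}

\begin{lemma}\label{lemma: cone}
Let $E=\{x_0<x_1<\cdots<x_k\}\subset(0,1)$ with $k\ge1$. Let $\mathscr K(E)\subset\mathbb R^E$ consist of the vectors $F|_E+\lambda1_{\{x_0\}}$, where $F$ is a polynomial in $\mathscr F$ and $\lambda\ge0$. Then $\mathscr K(E)$ is a closed convex cone. In particular, it contains $F|_E$ for every $F\in\mathscr F$.
\end{lemma}

\begin{proof}
The vectors $u_j(x)=[(1-x)/(1-x_0)]^j$, $j\ge1$, together with their limit $1_{\{x_0\}}$, form a compact set. Its convex hull $\mathscr U$ is therefore compact, and $\mathscr K(E)=\{\alpha1_E+\lambda u:\alpha\in\mathbb R,\ \lambda\ge0,\ u\in\mathscr U\}$. The functional
\begin{equation}\label{eq: functional}
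u\mapsto u(x_0)-u(x_1)
\end{equation}
vanishes at $1_E$ and has a positive lower bound on $\mathscr U$. Along a convergent sequence in $\mathscr K(E)$ the coefficients $\lambda$, and hence also $\alpha$, are thus bounded, so the limit is in $\mathscr K(E)$.
\end{proof}

We will also need to smooth a generator. Fix a smooth probability density $\rho$ supported in $[1,2]$, and for $0<\varepsilon<1/2$ let
$$
f_\varepsilon(x)=\int f\big((1-\varepsilon s)x\big)\rho(s)\,ds.
$$
This function is infinitely differentiable. As $\varepsilon\to0$, we have $f_\varepsilon\to f$ locally uniformly on $(0,1]$, and $f_\varepsilon'(x)\to f'(x)$ wherever $f$ is differentiable. For $0<t<1$,
\begin{equation}\label{eq: thinning}
(1-tx)^n=\sum_{j=0}^n\binom njt^j(1-t)^{n-j}(1-x)^j.
\end{equation}
This shows that $F(t\,\cdot)\in\mathscr F$ whenever $F\in\mathscr F$. It also shows that $\mathbf p\succeq\mathbf q$ implies $(1-t,t\mathbf p)\succeq(1-t,t\mathbf q)$. Hence, if $\theta_f$ is monotone, then so are $\theta_{f(t\,\cdot)}$ and $\theta_{f_\varepsilon}$.

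\section{Characterization of Monotone Indices}\label{sec: char}

Our first result says, roughly, that an index is monotone when it is tangent at each population to a linear diversity index with nonincreasing weights. The weights may depend on the population.

\begin{theorem}\label{th: char}
The index $\theta_f$ is monotone if and only if
\begin{enumerate}
\item $f$ is locally Lipschitz on $(0,1)$ and has a finite limit $f(0+)\ge0$, and
\item for every finite set $E\subset(0,1)$ with $\sigma(E)<1$ on which $f$ is differentiable, there is an $\ell\in\mathscr L$ with $\ell'=f'$ on $E$.
\end{enumerate}
\end{theorem}

The members of $\mathscr L$ are analytic, but only about $1/x$ points of $E$ can lie near $x$. Accordingly, $f$ inherits a finite amount of smoothness at each point.

\begin{theorem}\label{th: smooth}
Let $\theta_f$ be monotone and let $k\ge1$. Then $f^{(k-1)}$ exists and is locally Lipschitz on $(0,1/k)$. If $k\ge2$, then $(-1)^{k-1}f^{(k)}\ge0$ almost everywhere on that interval.
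\end{theorem}

\begin{remark}
The generator of Tsallis' entropy has third derivative $r(2-r)x^{r-3}$. Thus Tsallis' entropy, R\'enyi's entropy, and Hill's number of order $r>0$, which are increasing transformations of one another, are monotone exactly when $r\le2$.
\end{remark}

The necessity of these conditions rests on the following lemma.

\begin{lemma}\label{lemma: nec}
If $\theta_f$ is monotone, then $f$ is concave on $(0,1/2]$, it has a finite limit $f(0+)\ge0$, and it satisfies Condition 2 of Theorem \ref{th: char}.
\end{lemma}

\begin{proof}
Each $\phi_n$ is concave and vanishes at $0$. Hence no $S_n$ decreases when two abundances are replaced by their average, or when one is split in half. The first operation shows that $f$ is midpoint concave, hence concave, on $(0,1/2]$, so $f(0+)$ exists in $[-\infty,\infty)$. The second gives $f(2^{-j})\ge2^{-j}f(1)$, so $f(0+)\ge0$.

Let $E\ne\emptyset$ be as in Condition 2. By concavity we can adjoin a point of differentiability $x_0<\min E$ such that $E_0=E\cup\{x_0\}$ has $\sigma(E_0)<1$. It suffices to show that $f'|_{E_0}\in\mathscr K(E_0)$, since then $f'$ agrees on $E$ with a polynomial in $\mathscr F$.

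Suppose not. By Lemma \ref{lemma: cone} there is a $\beta\in\mathbb R^{E_0}$ with $\sum_x\beta_x=0$, $\langle\beta,f'\rangle<0$, and $\langle\beta,u_j\rangle\ge0$ for all $j\ge1$. After adding a small multiple of \eqref{eq: functional}, we may assume that $\inf_j\langle\beta,u_j\rangle>0$. For small $t\ge0$, let $\mathbf p_t$ have the entries $x+t\beta_x$, $x\in E_0$, and the entry $1-\sigma(E_0)$. For $j\ge1$, the derivative of $S_{j+1}(\mathbf p_t)$ in $t$ is a positive multiple of
$$
\sum_{x\in E_0}\beta_x\left(\frac{1-x-t\beta_x}{1-x_0-t\beta_{x_0}}\right)^j.
$$
The ratio equals $1$ for $x=x_0$ and otherwise stays in a compact subset of $(0,1)$. As $t\to0$, the sum therefore tends to $\langle\beta,u_j\rangle$ uniformly in $j$. Hence $\mathbf p_t\succeq\mathbf p_0$ for small $t>0$. However, $\theta_f(\mathbf p_t)-\theta_f(\mathbf p_0)=t\langle\beta,f'\rangle+o(t)<0$, a contradiction.
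\end{proof}

\begin{proof}[Proof of Theorem \ref{th: smooth}.]
Let $I\subset(0,1/k)$ be a compact interval. Choose points $x_0<x_1<\min I$ at which $f$ is differentiable, with $x_0+x_1+k\max I<1$. Take $k$ distinct points in any subinterval $J$ of $I$. By Lemma \ref{lemma: nec}, some $F\in\mathscr F$ agrees with $f_\varepsilon'$ at these points and at $x_0$ and $x_1$. By \eqref{eq: two point} and Cauchy's estimates, $|F^{(k-1)}|\le C$ on $I$ for all small $\varepsilon$, where $C$ depends on neither $J$ nor $\varepsilon$. By Rolle's theorem, $f_\varepsilon^{(k)}=F^{(k-1)}$ somewhere in $J$.

As $J$ is arbitrary, $|f_\varepsilon^{(k)}|\le C$ on $I$. For $k\ge2$ we likewise get $(-1)^{k-1}f_\varepsilon^{(k)}\ge0$. Letting $\varepsilon\to0$ gives the same inequalities for the $k$th distributional derivative of $f$ in the interior of $I$, which proves the theorem.
\end{proof}

For sufficiency we must pass from a local condition to pairs $\mathbf p\succeq\mathbf q$ that are far apart. We use Descartes' rule of signs: a nonzero real power series has at most as many positive zeros inside its disc of convergence, counted with multiplicity, as there are sign changes in its coefficients; see Part V of P\'olya and Szeg\H o (1976). The count below is in the spirit of Karlin and Studden (1966) and Steinig (1971).

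\begin{lemma}\label{lemma: zeros}
Let $P\subset(0,1)$ and $Q\subset[0,1]$ be disjoint finite multisets of the same size, with $\min Q<\min P$. Suppose that
$$
D_n=\sum_{y\in P}\phi_n(y)-\sum_{y\in Q}\phi_n(y)\ge0\qquad\mbox{for all }n\ge1,
$$
and that $Z=\{n:D_n=0\}$ contains $1$. Let $G(x)=\sum_{n\ge1}\gamma_n(1-x)^{n-1}$ be a nonzero real series, convergent on $(0,1)$, with $G=0$ on $P$ and $G'\ge0$ at each repeated element of $P$. Then neither of the following can hold:
\begin{enumerate}
\item[(a)] $\gamma_n\ge0$ for all $n\notin Z$, and $G>0$ near $0$;
\item[(b)] $\gamma_n=0$ for all $n\notin Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi(x)=\#\{y\in P:y>x\}-\#\{y\in Q:y>x\}$, so that
$$
D_n=n\int_0^1(1-x)^{n-1}\xi(x)\,dx.
$$
The first nonzero value of $\xi$ is positive and $\int\xi=0$, so $\xi$ has $m\ge1$ sign changes. Choose $0=s_0<s_1<\cdots<s_{m+1}=1$ with $(-1)^i\xi\ge0$ on $(s_i,s_{i+1})$. In each of these intervals choose $t_i\notin P\cup Q$ with $(-1)^i\xi(t_i)\ge1$.

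We first count the zeros of $G$. For even $i<m$, the function $\xi$ drops by at least $2$ from $t_i$ to $t_{i+1}$, so $(t_i,t_{i+1})$ contains two distinct elements of $P$ or a repeated one. In either case it contains a zero of $G$ at which $G'\ge0$, because $G'$ cannot be negative at two consecutive zeros. This gives $r=\lceil m/2\rceil$ such zeros $z_1<\cdots<z_r$.

Fix $a\in(0,z_1)$ with $G(a)\ne0$, taking $G(a)>0$ in case (a). Let $N_j$ be the number of zeros in $(a,z_j]$, counted with multiplicity, increased by one if $G(a)<0$. We claim that $N_j\ge2j$. If $j$ were the first index at which this fails, then $N_j=2j-1$ and $z_j$ would be a simple zero. By parity $G$ would be positive just to the left of $z_j$, so $G'(z_j)<0$, which is false. This proves the claim. If $m$ is even, then $\xi(t_m)\ge1$, so $P$ supplies one further zero in $(t_m,1)$. Altogether $G$ has at least $m$ zeros in $(0,1)$, and at least $m+1$ in case (a).

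By Descartes' rule, in case (a) there are $m+2$ nonzero coefficients $\gamma_n$ of alternating sign, and the negative ones have $n\in Z$. In case (b) there are $m+1$ nonzero coefficients, all with $n\in Z$. In both cases we can select $n_0<\cdots<n_m$ such that $n_i\in Z$ whenever $m-i$ is even.

Take a nonzero polynomial $R(y)=\sum_{i=0}^mb_iy^{n_i-1}$ that vanishes at $1-s_1,\dots,1-s_m$. By Descartes' rule these zeros are simple, there are no other positive zeros, and the $b_i$ alternate strictly in sign. Normalize so that $b_m>0$. Then $R(1-x)$ has sign $(-1)^i$ on $(s_i,s_{i+1})$, while $D_{n_i}=0$ whenever $b_i>0$. Therefore
$$
0<\int_0^1R(1-x)\xi(x)\,dx=\sum_{i=0}^m\frac{b_iD_{n_i}}{n_i}\le0,
$$
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th: char}.]
Necessity follows from Lemma \ref{lemma: nec} and the case $k=1$ of Theorem \ref{th: smooth}. Now assume Conditions 1 and 2. Since $K$ is monotone, we may subtract $f(0+)$ and assume that $f(0+)=0$. Fix $\varepsilon$ and let $\psi(x)=f_\varepsilon(x)-\varepsilon x\ln x$. It suffices to show that $\theta_\psi$ is monotone and then let $\varepsilon\to0$.

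We begin by showing that $f_\varepsilon'$ agrees with a member of $\mathscr F$ on every finite $E\subset(0,1)$ with $\sigma(E)<1+\varepsilon$. Adjoin a smaller point to $E$ to obtain $E_0$ with $\sigma(E_0)<1+\varepsilon$. For almost every $t\in[1-2\varepsilon,1-\varepsilon]$, Condition 2 applies to the set $tE_0$. By \eqref{eq: thinning} and Lemma \ref{lemma: cone}, the vector $(tf'(tx))_{x\in E_0}$ lies in $\mathscr K(E_0)$. So does $f_\varepsilon'|_{E_0}$, which is an average of these vectors. Restricting to $E$ gives the assertion.

Now fix $N$ and a probability vector $\mathbf q$ of length $N$, with zero entries allowed. The vectors $\mathbf p\succeq\mathbf q$ of length $N$ form a compact set, on which $\theta_\psi$ is continuous. Let $\mathbf p$ be a minimizer. It is enough to prove that $\mathbf p$ is a permutation of $\mathbf q$, so suppose that it is not.

Cancel the common entries, leaving multisets $P$ from $\mathbf p$ and $Q$ from $\mathbf q$, and define $D_n$ and $Z$ as in Lemma \ref{lemma: zeros}. The smallest remaining entry $q_*$ belongs to $Q$, since otherwise $D_n<0$ for large $n$. Also $1\notin P$, since $D_2\ge0$. Thus $P\subset(q_*,1)$. The ratio $D_n/(1-q_*)^n$ has a positive limit, so $Z$ is finite and the ratio is bounded away from $0$ off $Z$. A small change in $P$ changes this ratio by an amount that is small uniformly in $n$. Consequently $P$ is a local minimizer of $\sum_{y\in P}\psi(y)$ subject only to keeping $\sum_{y\in P}\phi_n(y)$ fixed for $n\in Z$.

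We vary $P$ as follows. Each simple element $y$ is a free variable. For each repeated element, two of its copies are replaced by $y\pm\sqrt s$, with variables $y$ and $s\ge0$. For smooth $\varphi$, the function $\varphi(y+\sqrt s)+\varphi(y-\sqrt s)$, extended by $2\varphi(y)+s\varphi''(y)$ for $s<0$, is continuously differentiable, with gradient $(2\varphi'(y),\varphi''(y))$ at $s=0$. The Fritz John multiplier rule, see Mangasarian and Fromovitz (1967), holds at any local minimum under finitely many continuously differentiable equality and inequality constraints. Here it gives $\lambda_0\ge0$ and real $\lambda_n$, $n\in Z$, not all zero, such that
\begin{equation}\label{eq: multiplier}
\lambda_0\psi'-\sum_{n\in Z}\lambda_n\phi_n'
\end{equation}
vanishes on $P$ and has a nonnegative derivative at each repeated element.

For large $i$, interpolate $f_\varepsilon'$ by a member of $\mathscr F$ at the values in $P$, at $y-1/i$ for each repeated value $y$, and at $2^{-j}\varepsilon$ for $2\le j\le i$. These points sum to less than $1+\varepsilon$. By Lemma \ref{lemma: compact} and Rolle's theorem, a subsequence converges to an $F\in\mathscr F$ with $F=f_\varepsilon'$ on $P$ and $F'=f_\varepsilon''$ at the repeated elements. Hence
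$$
G(x)=\lambda_0\big[F(x)-\varepsilon(1+\ln x)\big]-\sum_{n\in Z}\lambda_nn(1-x)^{n-1}
$$
has the two properties of \eqref{eq: multiplier}. The function in brackets is in $\mathscr F$ and tends to $+\infty$ at $0$. Thus $G$ is nonzero, and it satisfies (a) if $\lambda_0>0$ and (b) if $\lambda_0=0$. This contradicts Lemma \ref{lemma: zeros}.
\end{proof}

\begin{remark}\label{rem: countable}
A monotone index remains monotone on infinite alphabets. Indeed, Lemma \ref{lemma: nec} gives $f(x)\ge-Cx$, so $\theta_f$ takes values in $(-\infty,\infty]$. Let $\mathbf p\succeq\mathbf q$ with $K(\mathbf p)=\infty$, and assume that $f(0+)=0$, since otherwise $\theta_f(\mathbf p)=\infty$. There are finitely supported $\mathbf q'$ with $\theta_f(\mathbf q')\to\theta_f(\mathbf q)$ and $S_n(\mathbf q')<S_n(\mathbf p)$ for all $n\ge2$: merge a tail of $\mathbf q$ into one species or, if $1<K(\mathbf q)<\infty$, move a little mass from a rarest species to a commonest one. Choose $n_0$ with $S_{n_0}(\mathbf p)>K(\mathbf q')$. Merging a remote tail of $\mathbf p$ preserves this inequality and those for $2\le n\le n_0$. It therefore gives a finitely supported $\mathbf p'\succeq\mathbf q'$, and we pass to the limit.
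\end{remark}

\section{Approximation by Linear Diversity Indices}\label{sec: approx}

In Theorem \ref{th: char} the linear index changes with the population. We now show that a single one serves for all populations, up to an exponentially small error.

\begin{theorem}\label{th: approx}
If $\theta_f$ is monotone, then there are an $\ell\in\mathscr L$ and a constant $C$ such that
$$
|f(x)-\ell(x)|\le Ce^{-2/x}\qquad\mbox{for all }x\in(0,1].
$$
\end{theorem}

Since $x^{-1}e^{-2/x}$ increases on $(0,1]$, summing over the species gives a bound that does not involve $K$.

\begin{corollary}\label{cor: approx}
If $\theta_f$ is monotone, then there are weights $w_0\in\mathbb R$ and $w_1\ge w_2\ge\cdots\ge0$ and a constant $C$ such that, for every $\mathbf p$,
$$
\Big|\theta_f(\mathbf p)-\sum_{v\ge0}w_v\zeta_{1,v}\Big|\le Cp_\vee^{-1}e^{-2/p_\vee}.
$$
\end{corollary}

The idea of the proof is to interpolate $f'$ at a great many tiny points whose sum is nearly one. Giving up a few of these points makes room to interpolate at $x$ as well, and the two interpolants still agree at so many points that they must be close at $x$. The last step uses Blaschke products, as does the usual proof of the M\"untz-Sz\'asz theorem; see Chapter 15 of Rudin (1987). For $F\in\mathscr F$ let
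$$
\|F\|_a=\sup_{0<x\le a}x|F(x)|\qquad\mbox{and}\qquad\|F\|=\|F\|_1.
$$

\begin{lemma}\label{lemma: Blaschke}
Let $F,G\in\mathscr F$.\\
1. For $0<a\le1$ we have $\|F\|\le14a^{-2}\|F\|_a$.\\
2. If $x<1$ and $F=G$ on a finite set $E\subset(0,x]$, then
$$
|F(x)-G(x)|\le4(\|F\|+\|G\|)\,x^{-2}\exp\{-2\sigma(E)(1/x-1)\}.
$$
\end{lemma}

\begin{proof}
Part 1 is \eqref{eq: two point} with $x_0=a/2$ and $x_1=a$. For Part 2 we may assume that both norms are finite. If $\re(1/z)\ge1$, then $\re z\ge|z|^2$, so $|1-z|^2\le1-|z|^2$ and
\begin{equation}\label{eq: inner disc}
1-|1-z|\ge|z|^2/2.
\end{equation}
Since $|F(z)|\le2|F(1)|+|F(1-|1-z|)|$, we get $|z^2F(z)|\le4\|F\|$ for such $z$.

As a function of $U=1/z-1$, the product $z^2(F-G)$ is therefore analytic and bounded by $4(\|F\|+\|G\|)$ in the right half-plane. It vanishes at $Y_a=1/a-1$ for each $a\in E$. By the Schwarz lemma, the bound persists after division by $\prod_{a\in E}(Y_a-U)/(Y_a+U)$. At $z=x$ we have $0<U\le Y_a$, and so
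$$
0\le\frac{Y_a-U}{Y_a+U}\le e^{-2U/Y_a}\le e^{-2aU}.
$$
Multiplying over $a\in E$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th: approx}.]
By Theorem \ref{th: smooth}, $f$ is continuously differentiable on $(0,1/2)$. As it is concave there and $f(0+)$ is finite, $f'$ is integrable near $0$ and $C_f=\sup_{x\le1/8}x|f'(x)|$ is finite.

For $\delta\le1/8$ let $A_\delta=\{2^{-i}\delta:i\ge0\}$, whose elements sum to $2\delta$. Let $E\subset(0,\delta]$ be finite with $\sigma(E)<1-2\delta$. By Lemma \ref{lemma: nec}, applied to finite subsets, and Lemma \ref{lemma: compact}, some $F\in\mathscr F$ agrees with $f'$ on $E\cup A_\delta$. Call it an $(E,\delta)$-interpolant. Since $F$ is nonincreasing, its values on $(0,\delta]$ lie between its values at neighboring points of $A_\delta$. Together with Part 1 of Lemma \ref{lemma: Blaschke}, this gives
\begin{equation}\label{eq: crude}
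\|F\|_\delta\le2C_f\qquad\mbox{and}\qquad\|F\|\le28C_f\delta^{-2}.
\end{equation}

We claim that, if $\sigma(E)\ge1/2$, then $\|F\|\le M$ for a constant $M$ depending only on $f$. Choose $E'\subset E$ with $1/2\le\sigma(E')\le5/8$. For $\delta\le x\le1/8$, let $G$ be an $(E',x)$-interpolant, so that $G(x)=f'(x)$. Part 2 of Lemma \ref{lemma: Blaschke}, with \eqref{eq: crude} applied to $G$, gives
$$
x|F(x)|\le C_f+4\big(\|F\|+28C_fx^{-2}\big)x^{-1}e^{1-1/x}.
$$
For $x\le\delta$ we use \eqref{eq: crude} directly. It follows that, for every $a\le1/8$,
$$
\|F\|\le14a^{-2}\|F\|_a\le C_0C_fa^{-2}+56a^{-3}e^{1-1/a}\|F\|,
$$
where $C_0$ is an absolute constant. Fix $a$ with $56a^{-3}e^{1-1/a}\le1/2$. Since $\|F\|$ is finite, the claim follows.

Now, for each $\delta\le1/8$, choose a finite $E_\delta\subset(0,\delta]$ with $1-4\delta\le\sigma(E_\delta)<1-2\delta$, and let $F_\delta$ be an $(E_\delta,\delta)$-interpolant. Let $\delta\le x\le1/8$. Deleting points one at a time, if necessary, we find $E'\subset E_\delta$ with $1-4x\le\sigma(E')<1-2x$. Let $G$ be an $(E',x)$-interpolant. The claim applies to both $F_\delta$ and $G$, so
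$$
|F_\delta(x)-f'(x)|\le8Mx^{-2}e^{-2(1-4x)(1/x-1)}\le8Me^{10}x^{-2}e^{-2/x}.
$$
By Lemma \ref{lemma: compact}, $F_\delta$ converges to some $F\in\mathscr F$ along a sequence $\delta\to0$, and $F$ satisfies the same bound on all of $(0,1/8]$. In particular $F$ is integrable, so $\ell(x)=f(0+)+\int_0^xF$ belongs to $\mathscr L$. Integration gives $|f(x)-\ell(x)|\le4Me^{10}e^{-2/x}$ for $x\le1/8$. On $[1/8,1]$ the required bound follows by continuity.
\end{proof}

When the generator has no singularity at the origin, there is no error at all.

\begin{proposition}\label{prop: analytic}
Suppose that $f$ agrees near $0$ with a convergent power series in $x$. Then $\theta_f$ is monotone if and only if $f\in\mathscr L$.
\end{proposition}

\begin{proof}
Let $\theta_f$ be monotone and let $f$ be differentiable at $x\in(0,1)$. As above, for small $\delta$ some $F\in\mathscr F$ agrees with $f'$ on $\{x\}\cup A_\delta$. By Rolle's theorem, each $F^{(j)}-f^{(j+1)}$ vanishes along a sequence tending to $0$. Since $F^{(j)}$ is monotone, $F^{(j)}(0+)=f^{(j+1)}(0)$. For $j\ge1$ the function $|F^{(j)}|$ is nonincreasing, so it is at most $|f^{(j+1)}(0)|$. Taylor's formula now gives $F=f'$ near $0$. Thus $F$ does not depend on $x$, so $f'=F$ almost everywhere and $f\in\mathscr L$. The converse follows from \eqref{eq: parts}.
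\end{proof}

\section{Monotone Indices that are Not Linear}\label{sec: sharp}

By Proposition \ref{prop: analytic}, the generators of the Gini-Simpson index and of Emlen's index cannot be altered away from $0$ without losing monotonicity. Shannon's entropy is different, and its perturbations show that Theorems \ref{th: smooth} and \ref{th: approx} are sharp.

\begin{theorem}\label{th: sharp}
The index $\theta=H+\eta\theta_g$ is monotone for all small $\eta>0$ in each of the following cases.
\begin{enumerate}
\item For some $k\ge1$, the derivative $g^{(k-1)}$ is Lipschitz on $[0,1]$, and $g=0$ on $[0,\tau]$ for some $\tau>1/(k+1)$.
\item $g(x)=x^6e^{-2/x}/(2-\cos\ln x)$.
\end{enumerate}
In Case 2 there are no $c>2$, constant $C$, and linear diversity index $\theta_\ell$ with bounded weights such that
\begin{equation}\label{eq: too good}
|\theta(\mathbf p)-\theta_\ell(\mathbf p)|\le Ce^{-c/p_\vee}\qquad\mbox{for all }\mathbf p.
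\end{equation}
\end{theorem}

By Case 1, every local irregularity on $(1/(k+1),1/k)$ that is compatible with a Lipschitz derivative of order $k-1$ does occur. By Case 2, the constant $2$ cannot be increased in Corollary \ref{cor: approx}, and hence not in Theorem \ref{th: approx}. Recall that two indices are equivalent if one is a strictly increasing function of the other.

\begin{corollary}
For small $\eta>0$, the index $\theta=H+\eta\max(p_\vee-2/3,0)$ is monotone and is not equivalent to any linear diversity index.
\end{corollary}

\begin{proof}
Monotonicity is Case 1 with $k=1$. An equivalent linear index would be finite at all uniform distributions with $K\ge3$, so its generator $\ell$ would be analytic on $(0,1)$. As $\theta$ is not constant on the distributions with $K=3$, neither is $\ell'$. Choose $y\in(0,1/6)$ with $\ell'(y)\ne\ell'(2/3)$. Among distributions with $K=3$, the level set of $\theta_\ell$ is a smooth curve near $(2/3,y,1/3-y)$, whereas that of $\theta$ has a corner there. This is a contradiction.
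\end{proof}

To prove Theorem \ref{th: sharp} we use the Blaschke factors of $\mathbb D$. For a finite $E\subset(0,1)$ with $\sigma(E)<1$, let
$$
b_a(z)=\frac{z-a}{z+a-az}\qquad\mbox{and}\qquad B_E(z)=z^4\prod_{a\in E}b_a(z).
$$
Let $\Omega=\{z:|\arg(1/z-1/2)|<\pi/4\}$. This is a lens in $\mathbb D$ that contains $(0,2)$ and is bounded by two circular arcs from $0$ to $2$.

\begin{lemma}\label{lemma: B}
1. The functions $B_E$, $B_E'$, and $B_E''$ are bounded on $\overline{\mathbb D}$ by an absolute constant.\\
2. For $z\in\partial\Omega$, $z\ne0$, we have $|B_E(z)|\ge|z^4e^{-2/z}|$.
\end{lemma}

\begin{proof}
The map $W=1/z-1/2$ takes $\mathbb D$ onto the right half-plane. With $Y=1/a-1/2$ we have $b_a=(Y-W)/(Y+W)$, so $|b_a|\le1$. Moreover, $|z+a-az|=a|z||Y+W|\ge aY|z|\ge|z|/2$. Since $b_a'=a(2-a)/(z+a-az)^2$, this gives $|b_a'|\le8a|z|^{-2}$ and $|b_a''|\le32a|z|^{-3}$. Part 1 follows from the product rule and $\sigma(E)<1$.

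On $\partial\Omega$ write $W=tYe^{\pm i\pi/4}$ with $t\ge0$. Then $-\ln|b_a|=\Lambda(t)$, where
$$
\Lambda(t)=\frac12\ln\frac{1+\sqrt2t+t^2}{1-\sqrt2t+t^2},\qquad\Lambda'(t)=\frac{\sqrt2(1-t^2)}{1+t^4}.
$$
Thus $\Lambda\le\sqrt2t=2\re W/Y$, and also $\Lambda\le\Lambda(1)<1$. It follows that
$$
\Lambda=a(Y+1/2)\Lambda\le a(2\re W+1/2)\le2a\re(1/z).
$$
Summing over $a\in E$ gives Part 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th: sharp}.]
In both cases $g$ is Lipschitz and $g(0+)=0$, so $f(x)=-x\ln x+\eta g(x)$ satisfies Condition 1 of Theorem \ref{th: char}. Let $E$ be as in Condition 2. It suffices to find an analytic function $F(z)=\sum_jc_j(1-z)^j$ on $\mathbb D$ such that
\begin{equation}\label{eq: goal}
F=g'\mbox{ on }E\qquad\mbox{and}\qquad|F'|\le C_1\mbox{ on }\mathbb D,
\end{equation}
with $C_1$ independent of $E$. Indeed, Cauchy's estimates then give $|c_j|\le C_1/j$ for $j\ge1$, and we may replace each $c_j$ by its real part. Since $-\ln z=\sum_{j\ge1}(1-z)^j/j$, for $\eta\le1/C_1$ the function $-1-\ln z+\eta F$ is an integrable member of $\mathscr F$, and it equals $f'$ on $E$.

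In Case 1, let $E_1=E\cap(1/(k+1),1)$ and $E_2=E\setminus E_1$. The set $E_1$ has at most $k$ points. For $a\in E_2$ and $x\in[\tau,1]$,
$$
b_a(x)\ge\frac{\tau-a}{\tau+a}\ge\exp\left\{-\frac{2a}{\tau-1/(k+1)}\right\}.
$$
Hence $B_{E_2}$ is bounded away from $0$ on $[\tau,1]$, and by Cauchy's estimates each of its derivatives is bounded there, all uniformly in $E$. Extend $g'/B_{E_2}$ by $0$ to the left of $\tau$. The divided differences of this function of orders $0,\dots,k-1$ are bounded uniformly in $E$. By Newton's formula, the polynomial $L$ of least degree that interpolates it on $E_1$ has degree less than $k$ and uniformly bounded coefficients. Then $F=B_{E_2}L$ satisfies \eqref{eq: goal}.

In Case 2, we have $|\arg z|\le\pi/4$ on $\Omega$, so $|\cos\ln z|$ and $|\sin\ln z|$ are at most $\cosh(\pi/4)<2$. Thus $g'$ is analytic in $\Omega$ and continuous on its closure, and $|g'(z)|\le C_2|z^4e^{-2/z}|$ there. Following Hermite's interpolation formula, set
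$$
F(z)=\frac1{2\pi i}\int_{\partial\Omega}\frac{g'(w)}{B_E(w)}\,\frac{B_E(w)-B_E(z)}{w-z}\,dw.
$$
For $a\in E$ we have $B_E(a)=0$, so $F(a)=g'(a)$ by Cauchy's formula. By Lemma \ref{lemma: B}, the first factor in the integrand is bounded by $C_2$. The second equals $\int_0^1B_E'(z+t(w-z))\,dt$, so its derivative in $z$ is bounded by an absolute constant. This gives \eqref{eq: goal}.

It remains to rule out \eqref{eq: too good}, so suppose that it holds. The uniform distribution on $N$ species shows that $N(f-\ell)(1/N)\to0$. For rational $x\in(0,1)$, apply \eqref{eq: too good} to $(x,1/N,\dots,1/N)$ and let $N\to\infty$ through multiples of the denominator of $x$. This gives $|f(x)-\ell(x)|\le Ce^{-c/x}$, and by continuity the same holds for all $x\in(0,1]$.

The function $d(z)=\ell(z)+z\ln z$ generates a linear index with bounded weights. By \eqref{eq: inner disc}, $d(1/u)=\mathcal O(|u|)$ on the half-plane $\re u\ge1$. Let $\omega(u)=2-\cos\ln u$, which is bounded there, and let
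$$
\Psi(u)=u^{-1}e^{cu}\big[\omega(u)d(1/u)-\eta u^{-6}e^{-2u}\big].
$$
This function is analytic and $\mathcal O(e^{c\re u})$ on the half-plane, so it is bounded on the line $\re u=1$. For real $u\ge1$ it equals $u^{-1}e^{cu}\omega(u)(\ell-f)(1/u)$, which is also bounded. By the Phragm\'en-Lindel\"of theorem, an analytic function of exponential growth in a quadrant is bounded if it is bounded on the two sides. Hence $\Psi$ is bounded on the half-plane.

However, $\omega$ vanishes at the points $u_j=e^{2\pi j+i\alpha}$, $j\ge1$, where $\cosh\alpha=2$ and $0<\alpha<\pi/2$. At these points
$$
|\Psi(u_j)|=\eta|u_j|^{-7}e^{(c-2)|u_j|\cos\alpha}\to\infty.
$$
This contradiction finishes the proof.
\end{proof}

\section*{References}

\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Brady, Z. (2011). Inequalities and higher order convexity. arXiv:1108.5249.
\item Chao, A., Wang, Y. T., and Jost, L. (2013). Entropy and the species accumulation curve: a novel entropy estimator via discovery rates of new species. {\it Methods in Ecology and Evolution}, 4, 1091--1100.
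\item Horn, R. A. (1969). The theory of infinitely divisible matrices and kernels. {\it Transactions of the American Mathematical Society}, 136, 269--286.
\item Hurlbert, S. H. (1971). The nonconcept of species diversity: a critique and alternative parameters. {\it Ecology}, 52, 577--586.
\item Karlin, S. and Studden, W. J. (1966). {\it Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience.
\item Lande, R., DeVries, P. J., and Walla, T. R. (2000). When species accumulation curves intersect: implications for ranking diversity using small samples. {\it Oikos}, 89, 601--605.
\item Loewner, C. (1934). \"Uber monotone Matrixfunktionen. {\it Mathematische Zeitschrift}, 38, 177--216.
\item Mangasarian, O. L. and Fromovitz, S. (1967). The Fritz John necessary optimality conditions in the presence of equality and inequality constraints. {\it Journal of Mathematical Analysis and Applications}, 17, 37--47.
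\item Marshall, A. W., Olkin, I., and Arnold, B. C. (2011). {\it Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer.
\item M\"uller, A. (1997). Stochastic orders generated by integrals: a unified study. {\it Advances in Applied Probability}, 29, 414--428.
\item Patil, G. P. and Taillie, C. (1982). Diversity as a concept and its measurement. {\it Journal of the American Statistical Association}, 77, 548--561.
\item P\'olya, G. and Szeg\H o, G. (1976). {\it Problems and Theorems in Analysis II}. Springer.
\item Rudin, W. (1987). {\it Real and Complex Analysis}, 3rd ed. McGraw-Hill.
\item Steinig, J. (1971). On some rules of Laguerre's, and systems of equal sums of like powers. {\it Rendiconti di Matematica} (6), 4, 629--644.
\item T\'othm\'er\'esz, B. (1995). Comparison of different methods for diversity ordering. {\it Journal of Vegetation Science}, 6, 283--290.
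\item Zhang, Z. and Grabchak, M. (2016). Entropic representation and estimation of diversity indices. {\it Journal of Nonparametric Statistics}, 28, 563--575.
\end{list}

\end{document}
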